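# Extinction under Multiplicative Weights Updates with Constant Step-Size Is Undecidable in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum game with a fully-mixed Nash Equilibrium (NE), Replicator Dynamics (RD) keep every strategy alive, but Multiplicative Weights (MW) updates with constant step-size do not. Cheung showed that some probability densities can alternate forever between almost extinction and resurgence, and asked whether a proof or an algorithm can tell which ones do. We show that this is impossible in general, when the NE is not required to be unique.

For each $\varepsilon_0\in(0,1/4]$, we construct a single symmetric two-person zero-sum game, with rational payoffs and a fully-mixed NE, in which MW updates simulate every Turing machine. The two players share a step-size, which can be any constant in $[\varepsilon_0,1/4]$, and a rational starting point, which encodes the machine. Designated strategies can be made to resurge in any computable order. Consequently, whether a given density dies out or fluctuates forever cannot be decided, even with an oracle for the halting problem. The same holds for the uniform starting point when the game is part of the input.

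## 1 Introduction

Zero-sum games are the setting in which learning is supposed to be well understood. Their Nash Equilibria (NE) can be found by linear programming, and Multiplicative Weights (MW) updates approximate them on average [9]. When there is a fully-mixed NE, Replicator Dynamics (RD), the continuous analogue of MW updates, conserve a relative entropy. Hence every probability density stays bounded away from zero [16, 14].

A constant step-size destroys this conservation law. Bailey and Piliouras [4] and Cheung [6] proved that MW updates approach the boundary of the state space from every non-equilibrium starting point. When the NE is unique and the step-size is small, Cheung also proved that at least two densities *fluctuate*: they come arbitrarily close to zero, and then recover, infinitely often. He closed by asking whether, given a two-person zero-sum game and a starting point, one can determine which densities fluctuate, either by a mathematical proof or by a polynomial-time algorithm.

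In this paper, we answer this question negatively for the class of zero-sum games with a fully-mixed NE. For any $\varepsilon_0\in(0,1/4]$, we build one symmetric game in this class which acts as a universal computer at every constant step-size in $[\varepsilon_0,1/4]$ (Theorem 2). The program is written in a rational starting point shared by the two players. Each time the program prints a letter, the strategy assigned to that letter rises above density $0.99$. Between these episodes it is exponentially rare.

It follows that deciding whether a density fluctuates is $\Pi^0_2$-hard, and so strictly harder than the halting problem. No sound, recursively axiomatized theory settles all instances (Corollary 3). Regret and time averages do not separate the two outcomes: for every program, the regret is $\Theta(1/\sqrt T)$ and the time average converges to the same NE.

The result has two restrictions. First, both players use the same step-size and starting point, as in self-play or in a single evolving population. The simulation tolerates small changes of the common starting point, but we claim nothing for unequal ones. Second, our game has more than one NE. This is necessary for Theorem 2, as we explain in Section 3. We do not settle Cheung's question for games with a unique NE.

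**Continuous vs. Discrete Dynamics.** Andrade, Frongillo and Piliouras [2] proved that RD in general matrix games are Turing complete. Because discretization errors accumulate, their argument lets MW updates simulate only computations with a known time bound, and they left the general case open. In our class of games, the accumulation is forced by the results of [4, 6]. Any unbounded computation has to take place while the trajectory is being expelled toward the boundary.

We use this expulsion to drive the computation. The discretization error of a Rock-Paper-Scissors game acts as a slow clock. The other strategies are asleep most of the time. Whenever the clock has grown by a fixed large factor, they wake up, execute one round of a program, and fall asleep again. The data are stored in cumulative payoffs, which grow geometrically from round to round, while each round needs only a bounded number of switches. So the relative errors decay geometrically although the step-size stays fixed. A second Rock-Paper-Scissors game supplies the energy that lets the next round take place.

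**Other Related Work.** Hirota [10] showed that for each fixed rational step-size, some game has a strict pure NE whose basin probability under MW updates is noncomputable. Zero-sum games with a fully-mixed NE have no strict NE, so that result does not cover them. For zero-sum games, Cheung and Piliouras [7, 8] proved volume expansion and, under regularity conditions, visits near pure profiles from a dense set of starting points.

We borrow several ideas. Simulating machines by piecewise-affine maps or piecewise-constant flows is classical [11, 3]. The square-root growth of our clock (Lemma 1) is the MW version of an argument of Bailey and Piliouras [5] for gradient descent; see also [12]. Wang [18] used inner Rock-Paper-Scissors blocks, reset by other blocks, to raise the top score in fictitious play, and our second clock adapts this idea. Further lower bounds for fictitious play appear in [1].

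## 2 Preliminary

**Symmetric Zero-Sum Games and MW Updates.** A symmetric zero-sum game is given by a skew-symmetric matrix $A$ with entries in $[-1,1]$. A mixed strategy $x$, used by both players, is a NE if $Ax\le0$. If both players run MW updates with step-size $\varepsilon$ from the same fully mixed point, they hold the same mixed strategy $x(t)$ at all times, where

$$x_p(t)\propto e^{z_p(t)},\qquad z(t+1)=z(t)+\varepsilon Ax(t).$$

Their regret at time $T$ is $\max_p\,(z_p(T)-z_p(0))/(\varepsilon T)$. The density $x_p$ **dies out** if $x_p(t)\to0$. It **fluctuates** if $\liminf x_p(t)=0<\limsup x_p(t)$. We write $\Delta$ for the change in one time step, and $a=b\pm c$ for $|a-b|\le c$.

**Counter Machines.** A two-counter machine has finitely many states, which we name by integers $2,\dots,Q$. Its next state is determined by the current state and by which counters are zero. Entering a state changes each counter by $-1$, $0$ or $1$, depending only on that state. Counters never become negative, and halting is represented by looping.

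Minsky's step-by-step simulation of Turing machines [15, Chapter 14], applied to a universal machine, gives the following. For each finite alphabet $\Sigma$, there are a two-counter machine with distinguished states $q_a$ $(a\in\Sigma)$ and a computable map $P\mapsto N$ on Turing machines. When started with counters $(N,0)$, the counter machine visits the states $q_a$ exactly in the order in which $P$ prints the letters $a$. By adding states, we may assume that the initial state is not distinguished, and that both counters are positive at every visit to a distinguished state. We fix this machine.

**A Rock-Paper-Scissors Clock.** Define $S$ by $(Sx)_j=x_{j-1}-x_{j+1}$ for $j\in\mathbb Z_3$. For $u\in\mathbb R^3$ with zero sum, put

$$h(u)=\ln\sum_j e^{u_j},\qquad \pi(u)_j=e^{u_j-h(u)},$$

and let $d(u)$ be the gap between the two largest coordinates. Then $\|u\|_\infty\le2h(u)$ and $d(u)\le\frac32h(u)$. An *arc* of a sequence $u(t)$ is a maximal time interval on which the same coordinate is smallest, with ties broken arbitrarily.

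**Lemma 1.** *There are absolute constants $c_*,C_*>0$ such that for every $\eta_0>0$ there are $\kappa_0,h_0>0$ with the following property. Let $\eta\in[\eta_0,1/32]$. Suppose that zero-sum vectors $u(t)$ satisfy $h(u(0))\ge h_0$ and*

$$\Delta u=\tau_tS\pi(u)+\zeta(t),\qquad \tau_t\in[\eta/2,2\eta],\qquad\|\zeta(t)\|_\infty\le\kappa_0e^{-d(u)/4}.$$

*Write $h_t=h(u(t))$.*

(a) *An arc starting at time $t$ lasts at most $C_*h_t/\eta$ steps, and at least $c_*h_t/\eta$ steps if it is complete. On each arc, $\sum e^{-d(u)/4}\le C_*/\eta$. At the end of an arc, one coordinate exceeds the other two by at least $h(u)$. The coordinates take this role in cyclic order.*

(b) *For $t\le t'$,*
$$c_*\eta^2(t'-t)-C_*h_{t'}\le h_{t'}^2-h_t^2\le C_*\eta^2(t'-t)+C_*h_{t'}.$$

The proof is deferred to Section 7.

## 3 Extinction and Resurgence Are Undecidable

**Theorem 2.** *Let $\varepsilon_0\in(0,1/4]$, and let $\Sigma$ be a finite alphabet. There exist a symmetric zero-sum game with rational payoffs and a fully-mixed NE, strategies $p_a$ $(a\in\Sigma)$, and a constant $c>0$ with the following property.*

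*From any Turing machine $P$, printing a finite or infinite word $a_1a_2\cdots$ over $\Sigma$, one can compute a rational fully mixed point $x_P$. Suppose both players run MW updates with the same step-size $\varepsilon\in[\varepsilon_0,1/4]$, from the same point in a sufficiently small neighbourhood of $x_P$. Then there are disjoint finite time intervals $J_1<J_2<\cdots$, one for each printed letter, such that:*

(a) *the density of $p_{a_n}$ exceeds $0.99$ at some time in $J_n$;*

(b) *at every time $t\notin\bigcup_{n:\,a_n=a}J_n$, the density of $p_a$ is at most $\min\{0.01,e^{-c\sqrt t}\}$;*

(c) *as $T\to\infty$, the regret is $\Theta(1/\sqrt T)$, and the time average converges to a NE that does not depend on $P$.*

We prove the theorem in Sections 4 and 5. Under RD, in the same game and from the same points, every density stays bounded away from zero.

**Corollary 3.** *Fix $\varepsilon\in(0,1/4]$. Consider MW updates with step-size $\varepsilon$, from a common starting point, in rational symmetric zero-sum games with a fully-mixed NE.*

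(a) *For one fixed game and one fixed strategy, the set of rational starting points from which its density fluctuates is $\Pi^0_2$-hard. The set from which it dies out is $\Sigma^0_2$-hard. Whether it ever exceeds $1/2$ is also undecidable.*

(b) *The two hardness statements also hold for the uniform starting point, with the game and the strategy as input.*

(c) *Let $\varepsilon$ be rational. Every recursively axiomatized theory that proves only true arithmetic statements fails to prove some true instance of "this density fluctuates", and some true instance of "this density dies out".*

**Proof.** Apply Theorem 2 with a one-letter alphabet. The designated density fluctuates if $P$ prints infinitely often, and dies out otherwise. Printing infinitely often is $\Pi^0_2$-complete [17]. The density exceeds $1/2$ at some time exactly when $P$ prints at least once. This proves (a).

For (b), replace each strategy $p$ by a number of identical copies proportional to $(x_P)_p$. The new game is symmetric and zero-sum, and has a fully-mixed NE. From the uniform point, the copies of $p$ share the original density $x_p(t)$ equally.

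For (c), the provable instances form a recursively enumerable set, whereas neither set in (a) is recursively enumerable. $\square$

Theorem 2 cannot hold for a game whose fully-mixed NE is unique. Indeed, $x(t)$ is an $O(1/t)$-best response to the opponent's time average, so MW updates are a generalised weakened fictitious play. Leslie and Collins [13] proved that the time averages of such processes approach the set of NE in two-person zero-sum games. If this set is a single fully mixed point, no density can die out.

## 4 Computing Inside a Convex Cone

We first turn the counter machine into a path inside a polyhedral cone in $\mathbb R^{10}$. The path increases one coordinate at a time, and changes direction whenever it hits a facet. The facets that it hits record the computation.

**A Recurrence.** Let $q_n$ be the state after $n$ moves. Let $X_n$ and $Y_n$ be $8^{-\text{value}}$ for the two counters at that moment. Thus $X_n=\mu(q_n)X_{n-1}$ and $Y_n=\mu'(q_n)Y_{n-1}$, with multipliers in $\{1/8,1,8\}$. Put

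$$(s_0,s_1,\dots)=(q_0,X_0,Y_0,0,\;q_1,X_1,Y_1,0,\;\dots),\qquad W_r=(s_{r-6},\dots,s_{r-2}).$$

Let $o_r$ be the integer point nearest to $W_r$. Rounding replaces $X_n$ and $Y_n$ by the outcomes of the zero tests. With $\alpha=1/(512Q)$, define affine functions $\varphi_o$ as follows.

| $r$ | $W_r$ | $\varphi_{o_r}(W_r)$ |
|---|---|---|
| $4n+4$ | $(Y_{n-1},0,q_n,X_n,Y_n)$ | $q_{n+1}$ |
| $4n+5$ | $(0,q_n,X_n,Y_n,0)$ | $(\mu(q_{n+1})+\alpha/\mu(q_n))\,X_n$ |
| $4n+6$ | $(q_n,X_n,Y_n,0,q_{n+1})$ | $(\mu'(q_{n+1})+\alpha/\mu'(q_n))\,Y_n$ |
| $4n+7$ | $(X_n,Y_n,0,q_{n+1},X_{n+1})$ | $0$ |

Let $\mathcal O$ be the finite set of rounded points of these four shapes. The positions of the entries that are at least $2$ identify the row, and $o$ determines the states in the last column. So each $\varphi_o$ is either a constant or a fixed multiple of the third coordinate. We will implement the recurrence

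$$\tilde s_r=-\alpha\tilde s_{r-8}+\varphi_{o_r}(\tilde s_{r-6},\dots,\tilde s_{r-2}).\tag{1}$$

It reproduces the counters exactly, and the states up to an error that rounding removes.

To perform the rounding by a minimum, let

$$\psi_o(W)=C_0\big(\|o\|_2^2-\langle2o+\mathbf 1,W\rangle\big).$$

If $\|W-o\|_\infty\le1/4$ and $o'\ne o$, then

$$\psi_{o'}(W)-\psi_o(W)=C_0\big(\|W-o'\|_2^2-\|W-o\|_2^2\big)\ge C_0/2.$$

Fix a large integer $C_0$. For such $W$, the index $o$ then minimizes both $\psi_{o'}(W)$ and $(\psi_{o'}+\varphi_{o'})(W)$ over $o'\in\mathcal O$, with margin at least $1$. Also, all coefficients of $W$ in these functions are negative.

**Ten Registers.** We use registers $\xi_0,\dots,\xi_9$, with indices modulo $10$. For $k\ge1$, write $\theta_k=\xi_k-\nu_k\xi_0$. Here $\nu_k=\nu$ for $k\ne2$, where $\nu$ is a large integer, and $\nu_2$ is an integer much larger than $\nu$. Put $\nu'=(1+\alpha)\nu$. We multiply the constant terms of $\varphi_o$ and $\psi_o$ by $\xi_0$, which makes them linear. A *round* consists of ten steps, where step $k$ overwrites $\xi_k$:

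$$\begin{array}{ll}
\text{step }0:&\xi_0:=(\alpha\xi_1+\xi_9)/\nu',\\
\text{step }1:&\theta_1:=\theta_2+\alpha^{-1}\min_o\psi_o(\theta_4,\dots,\theta_8),\\
\text{steps }k=2,\dots,7:&\theta_k:=\theta_{k+1},\\
\text{step }8:&\theta_8:=\theta_9+\min_o(\psi_o+\varphi_o)(\theta_2,\dots,\theta_6),\\
\text{step }9:&\theta_9:=-\alpha\theta_1.
\end{array}$$

Rounds are numbered $r=8,9,\dots$. The initial values, regarded as the outcome of round $7$, are

$$\xi_0=1,\qquad\theta_1=s_0+\psi_{o_8}(W_8)/\alpha,\qquad\theta_k=s_{k-1}\ \ (2\le k\le8),\qquad\theta_9=-\alpha\theta_1.$$

Step $k$ has the form $\xi_k:=\min_{b\in\mathcal G_k}\sum_{k'\ne k}\ell_{b,k'}\xi_{k'}$, with rational coefficients and $\ell_{b,k+1}>0$. We call the elements of the disjoint index sets $\mathcal G_k$ *guards*. The only guard in $\mathcal G_0$ is called $\mathsf{start}$, and the only guard in $\mathcal G_9$ is called $\mathsf{stop}$.

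**Lemma 4.** *There is $\mu_0>0$, depending only on the machine, such that the following holds on every input $N$. Suppose that after each step of round $r$, every register is perturbed by at most $e_03^{-r}$, where $e_0\le\mu_08^{-N}$. (This includes a perturbation of the initial values.) Then at each step $k$:*

(a) *all registers lie in $[\mu_0,1/\mu_0]$;*

(b) *a unique guard attains the minimum, with margin at least $\mu_0$, and in step $8$ of round $r$ it is the guard indexed by $o_r$;*

(c) *for each $b\in\mathcal G_k$, the partial sums $\sum_{i=1}^{I}\ell_{b,k+i}\,\xi_{k+i}$, for $1\le I\le9$, are at least $\mu_0$.*

The proof is in Section 7. Part (c) will keep the path inside the cone.

**The Cone.** Let $\gamma$ be a large integer and $\Lambda=\gamma^{10}$. Number the steps consecutively as $m_0+1,m_0+2,\dots$, where $m_0\equiv9\pmod{10}$. If register $k$ was last written at step $m$, we represent it by $K_k=\gamma^m\xi_k$. The initial values count as written at steps $m_0-9,\dots,m_0$. For $b\in\mathcal G_k$, define

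$$\Gamma_b(K)=K_k-\sum_{i=1}^9\gamma^i\ell_{b,k-i}K_{k-i}.$$

At a step $m\equiv k$, this equals $K_k-\gamma^m\sum_{k'}\ell_{b,k'}\xi_{k'}$. So the step is carried out by increasing $K_k$ until some $\Gamma_b$ with $b\in\mathcal G_k$ reaches zero.

We multiply $\Gamma_{\sf stop}$ by $\gamma/\nu'$. Then

$$\Gamma_{\sf start}=K_0-M,\qquad\Gamma_{\sf stop}=M-\Lambda K_0,\qquad M:=(\alpha\gamma^9K_1+\gamma K_9)/\nu'.\tag{2}$$

Let $\Gamma_{b,k'}$ be the coefficient of $K_{k'}$ in $\Gamma_b$. For $b\in\mathcal G_k$ with $1\le k\le8$, the program shows that

$$\Gamma_{b,k}=1,\qquad\Gamma_{b,k+1}=-\gamma^9,\qquad\Gamma_{b,k'}\ge0\ \ (1\le k'<k),\qquad|\Gamma_{b,k'}|=O(\gamma^8)\ \ (k'\ne k+1).\tag{3}$$

A *rough run* is a finite or infinite sequence of points $K^{m_0},K^{m_0+1},\dots$ of the following kind. The point $K^{m_0}$ is within sup-distance $\gamma^{m_0/2}$ of the scaled initial values. From $K^{m-1}$, step $m$ traces a segment $I_m$, ending where a guard $b_m$ reaches zero. The point $K^m$ is within $\gamma^{m/2}$ of the end of $I_m$. Put $b_{m_0}=\mathsf{stop}$.

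**Lemma 5.** *For every sufficiently large $\gamma$, there are $c,C>0$ such that every rough run with $m_0\ge C(N+1)$ satisfies the hypothesis of Lemma 4. The segment $I_m$ has length $\Theta(\gamma^m)$, and multiplies its coordinate by at least $200$. Along $I_m$, the form $\Gamma_{b_m}$ increases, $\Gamma_{b_{m-1}}$ decreases, and every other guard satisfies $\Gamma_b\le-c\gamma^m$.*

**Proof.** An error of $\gamma^{m/2}$ in $K^m$ changes each register by at most $\gamma^{9-m/2}$. In round $r$ we have $m\ge m_0+10(r-8)$. So Lemma 4 applies with $e_0=\gamma^{49-m_0/2}$. Its part (a) gives the claims about the length and the factor. The monotonicity claims follow from the signs of the coefficients.

Let $m\equiv k$, and let $b$ be another guard. If $b\in\mathcal G_k$, the bound follows from the margin in Lemma 4(b). If $b\in\mathcal G_{k-1}$, it follows from the margin at step $m-1$, because $\Gamma_b$ decreases along $I_m$.

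Otherwise $b\in\mathcal G_{k-I}$ with $2\le I\le9$. Its register is next written at step $m'=m+10-I$. Continue the run without errors until that step, and let $\Pi_1,\dots,\Pi_9$ be the partial sums for $b$ in Lemma 4(c). On $I_m$, the registers $k-I+1,\dots,k-1$ already have the values used at step $m'$, and register $k$ is moving toward its value. Each remaining term of $\Gamma_b$ is $O(\gamma^{m'-10})$. Hence, for some $\tau\in[0,1]$,

$$-\gamma^{-m'}\Gamma_b=(1-\tau)\Pi_{I-1}+\tau\Pi_I+O(\gamma^{-10})\ge\mu_0/2.\qquad\square$$

## 5 Sleeping and Waking

**Parameters.** We choose $\gamma$ large, then positive rationals $\kappa,\sigma,\delta,\omega$ small in this order, and finally $m_0$ large. Only $m_0$ depends on the input. Unless we say otherwise, hidden constants may depend on the machine and on $\varepsilon_0,\gamma,\kappa,\sigma$, but on nothing else. In a bound that displays a parameter, such as $O(\rho/\gamma)$ or $O(\kappa)$, the constant is independent of that parameter and of all later ones. The notation $o(1)$ refers to $m\to\infty$. Put $\eta=\varepsilon/8$.

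**The Game.** The strategies are grouped into *blocks*: an *idle* block $0$, *workers* $1,\dots,9$, and one block for each guard. Block $i$ has three strategies $(i,j)$, with $j\in\mathbb Z_3$. The exception is worker $2$, which has nine strategies $(2,j,l)$, with $j,l\in\mathbb Z_3$.

For guards $b$ and workers $k$, put $B_{bk}=\Gamma_{b,k}=-B_{kb}$. All other entries of $B$ are zero. Put

$$\beta_0=0,\qquad\beta_k=-1,\qquad\beta_b=\Gamma_{b,0},\qquad\lambda_i=1+\kappa\beta_i\in[3/4,5/4].$$

Define $f_p\in\mathbb R^3$ to be $\mathbf e_l$ for $p=(2,j,l)$, to be $\delta\mathbf e_1$ for $p$ in worker $1$, and to be $0$ otherwise. For strategies $p,p'$ with first two indices $(i,j)$ and $(i',j')$, let

$$A_{pp'}=\sigma B_{ii'}+\tfrac18\lambda_i\lambda_{i'}S_{jj'}+\tfrac18f_p^{\mathsf T}Sf_{p'}.$$

Finally, add one strategy $*$, with $A_{*p}=-A_{p*}=-\omega\sum_{p'\ne*}A_{p'p}$ and $A_{**}=0$.

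The matrix $A$ is rational and skew-symmetric, and its entries lie in $[-1,1]$. It annihilates the vector with entry $1$ at $*$ and $\omega$ elsewhere. So the game has a fully-mixed NE.

**Coordinates.** For $p\ne*$, let $\tilde x_p=x_p-\omega x_*$. Let $y_i$ and $\tilde y_i$ be the sums of $x_p$ and $\tilde x_p$ over block $i$. The MW updates preserve the form

$$z_p=w_i+\lambda_iu_j+\langle f_p,v\rangle+\iota_p,\qquad z_*=-\omega\sum_{p\ne*}(z_p-\iota_p)+\iota_*,\tag{4}$$

where $u,v\in\mathbb R^3$ have zero sum, $w_0=0$, the offsets $\iota$ are constant, and

$$\Delta w=\varepsilon\sigma B\tilde y,\qquad\Delta u=\eta\sum_p\tilde x_p\lambda_iS\mathbf e_j,\qquad\Delta v=\eta\sum_p\tilde x_pSf_p.$$

We allow arbitrary offsets with $\|\iota\|_\infty<\kappa$. They account for the neighbourhood in Theorem 2.

The registers are realized as

$$K_0=\rho:=\kappa h(u),\qquad\Delta K_k=\varepsilon\sigma\tilde y_k\quad(1\le k\le9).$$

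We start with $w_b=\sum_{k\ge1}\Gamma_{b,k}K_k$ for every guard, and this identity then persists. Define the *score* of block $i$ and the *level* by

$$g_i=\ln(y_i/y_0),\qquad G=\ln\sum_{i\ne0}e^{g_i}.$$

We work under the assumption

$$x_*\le e^{-h(u)/2},\tag{5}$$

which we verify as part of the induction below.

**Lemma 6.** *While (5) holds and $h(u)$ is large:*

(a) *$u$ satisfies the hypothesis of Lemma 1.*

(b) *$g_i=w_i+\beta_i\rho+P_i\pm\frac14$, where $P_1=\delta v_1$, $P_2=h(v)$, and $P_i=0$ otherwise. In particular, $g_b=\Gamma_b(K)\pm\frac14$ for every guard.*

(c) *$\Delta v=\eta y_2\big(S\pi(v)+O(\kappa e^{-d(v)})\big)+\eta\delta y_1S\mathbf e_1+O(x_*)$.*

(d) *$|\Delta(g_i-w_i)|=O(e^{-d(u)/4})$, with an additional term $O(y_2)$ if $i=1$, and $O(y_1+y_2e^{-d(v)})$ if $i=2$.*

The proof is in Section 7.

We give some intuition before going on. Playing worker $k$ increases $K_k$ until a guard takes over. By skew-symmetry and (3), playing that guard lowers worker $k$ and quickly raises worker $k+1$. So the play follows the path of Section 4. At the end of a round, $\mathsf{stop}$ takes over, and the growth of $\rho$ pushes it below the idle block. Much later, the same growth raises $\mathsf{start}$. This sleep divides the level by about $\Lambda^2$. To restore the level, worker $1$ resets the second clock $v$, and worker $2$ lets it run.

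Let $E_-<E_+$ be constants, to be chosen below. A *checkpoint* for a step $m\equiv9$ is a time at which:

1. $K$ is the last point $K^m$ of a rough run;
2. $g_{\sf stop}\in[E_-,E_+]$;
3. every worker has score in $[-2\rho,-m^2]$;
4. $\|v\|_\infty\le3V$, where $V:=\delta K_1/(8\sigma)$.

Consider the round after a checkpoint for step $m-10$, and put $L=m^2$. Call a block *dormant* if its score is at most $-L/2$. As long as $\rho=\Theta(\gamma^m)$, Lemma 1(b) bounds the elapsed time by $O(\gamma^{2m})$. Hence dormant blocks and the strategy $*$ contribute only $o(1)$ in total to $w$, $v$ and $K_1,\dots,K_9$. We call such terms negligible.

**Lemma 7 (hand-over).** *Suppose $B_{i'i}>0$ and $g_{i'}=-L+O(1)$, while all non-idle blocks other than $i,i'$ have score $-\Omega(\rho)$. If $2\in\{i,i'\}$, suppose also that $h(v)=\Theta(\delta\rho)$. Provided that $5\le G\le m$, the score $g_i$ falls to $-L$ within $O(L)$ steps. Meanwhile the other blocks stay dormant, and $G$ changes by $O(1)$.*

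**Proof.** In $O(L)$ steps every score changes by $O(L)=o(\rho)$, so the other blocks stay dormant. One of $i,i'$ is a guard, so workers $1$ and $2$ are not both involved.

We claim that $g_i-w_i$ and $g_{i'}-w_{i'}$ have total variation $O(1)$ during these steps. At most two arcs of $u$ are met. By Lemmas 1(a) and 6(d), it remains to bound $\sum y_2e^{-d(v)}$ when worker $2$ is involved. This sum is negligible unless $d(v)\le L$ at some step. In that case the smallest coordinate of $v$ is far below the other two throughout, and $d(v)=|v_{l+1}-v_l|$ for a fixed $l$. By Lemma 6(c), the difference $v_{l+1}-v_l$ increases by between $\eta y_2/2$ and $2\eta y_2$ per step, up to negligible terms. So the sum is $O(1)$.

Again up to negligible terms,

$$\Delta w_{i'}=\varepsilon\sigma B_{i'i}\,y_i,\qquad\Delta w_i=-\varepsilon\sigma B_{i'i}\,y_{i'},$$

and $y_i+y_{i'}\ge1/2$. Thus $D=g_{i'}-g_i$ satisfies $D(t')-D(t)\ge c(t'-t)-O(1)$. This gives the time bound, and also $\sum e^{-|D|}=O(1)$.

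The first-order contribution of $\Delta w$ to $\Delta G$ vanishes, since $y_i\Delta w_i+y_{i'}\Delta w_{i'}=0$. The remainder is $O(y_iy_{i'})=O(e^{-|D|})$. Together with the claim, this bounds the change of $G$. $\square$

**Lemma 8.** *The parameters can be chosen so that each checkpoint for step $m-10$ is followed by a checkpoint for step $m$, extending the rough run. In between:*

(a) *(5) holds, $G$ is bounded above by a constant, and the non-idle mass summed over time is at most a constant times $\rho$. These constants may depend on $\delta$.*

(b) *Each strategy of the selected guard in $\mathcal G_8$ has density above $0.99$ at some time. The other guards in $\mathcal G_8$ have score $-\Omega(\rho)$ throughout.*

**Proof.** We argue up to the first time at which (5), a stated dormancy condition, or a stated bound on $G$ fails. The estimates will show that there is no such time.

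*Sleeping.* Let $t_0$ be the given checkpoint, $R=\rho(t_0)$ and $E=g_{\sf stop}(t_0)$. Put

$$Z(t)=\varepsilon\sigma\sum_{t_0\le t'<t}\big(y_{\sf start}(t')-y_{\sf stop}(t')\big).$$

Let $M_k\ge0$ be the coefficient of $K_k$ in $M$. While all non-idle blocks except $\mathsf{start}$ and $\mathsf{stop}$ are dormant, $K_1,\dots,K_9$ and $v$ are frozen up to $o(1)$. By (2) and Lemma 6(b), we have $M=\Lambda R+E\pm1$ and

$$\begin{aligned}
g_{\sf stop}&=E-\Lambda(\rho-R)\pm1,\qquad g_{\sf start}=\rho-M\pm\tfrac14,\\
g_k&=g_k(t_0)-(\rho-R)+M_kZ\pm1\qquad(1\le k\le9).
\end{aligned}\tag{6}$$

By Lemma 5, the other guards have score $-\Omega(\rho)$ as long as $\rho\le M+O(L)$.

As $\rho$ grows, $\mathsf{stop}$ becomes dormant by the time $\rho=R+O(L)$. The score of $\mathsf{start}$ reaches $-L$ only when $\rho=(1+o(1))\Lambda R$. Until then $Z\le o(1)$, so the workers stay dormant. Let $t_1$ be the first later time at which $g_1\ge-L$ or $g_{\sf start}\ge L$, and put $E'=g_{\sf start}(t_1)$. In this last stretch, (6) gives

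$$g_k=-(1+O(1/\gamma))\rho+M_kZ.\tag{7}$$

Therefore $Z\le2\rho/M_1$ up to time $t_1$. Since $M_2=\dots=M_8=0$ and $M_9/M_1=O(\gamma^{-8})$, the other workers stay dormant as well.

We now compare $E'$ with $E$. While $\rho$ stays within a factor $2$ of a value $R'$, Lemma 1(b) gives

$$c_1\frac{\kappa^2\eta^2}{R'}(t'-t)-C_1\kappa\;\le\;\rho(t')-\rho(t)\;\le\;C_1\frac{\kappa^2\eta^2}{R'}(t'-t)+C_1\kappa,\tag{8}$$

with absolute constants. We take $C_1\Lambda\kappa\le1$.

Let $F(a)=\ln(1+e^a)$. When $i$ is the only non-idle block that is not dormant, $y_i=(1+o(1))F'(g_i)$. We sum this using (6) and (8), forward from $t_0$ for $\mathsf{stop}$ and backward from $t_1$ for $\mathsf{start}$. Comparison with the integral of $F'$ gives

$$\sum_{t_0\le t<t_1}y_{\sf stop}\asymp\frac{F(E)\,R}{\Lambda\kappa^2\eta^2},\qquad\sum_{t_0\le t<t_1}y_{\sf start}\asymp\frac{F(E')\,\Lambda R}{\kappa^2\eta^2}.\tag{9}$$

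Here $\asymp$ hides absolute factors and additive terms $o(1)$. We used that $F(a+a')\le e^{|a'|}F(a)$.

Take $E_-\ge1$, so that $F(E)\asymp E$. The bound $Z(t_1)\le2\rho/M_1$ gives $F(E')\le C_2E/\Lambda^2+O(1)$, with $C_2$ absolute. This rules out $E'\ge L$. So $g_1(t_1)=-L+O(1)$, and (7) gives $Z(t_1)>0$. Using (9) again, and taking $\Lambda^2\ge2C_2$, we obtain

$$F(E')\ge c_2E/\Lambda^2,\qquad E'\le E/2+C_3.\tag{10}$$

Here $c_2>0$ is absolute, and $C_3$ is independent of $\delta$ and $E_\pm$. At time $t_1$, workers $2,\dots,9$ have score $-(1+O(1/\gamma))\rho$. The point $K(t_1)$ extends the rough run through step $0$ of the round.

*Waking.* From time $t_1$ on, assume that $5\le G\le m$. We show that the lead passes through

$$\mathsf{start},\ \text{worker }1,\ \text{a guard of }\mathcal G_1,\ \text{worker }2,\ \dots,\ \text{worker }9,\ \mathsf{stop}.$$

Each change of leader is a hand-over as in Lemma 7, the first one beginning at $t_1$. Between two hand-overs is a *solo phase*, in which all other non-idle blocks are dormant and the leader has mass at least $1/2$. Each solo phase will last $O(\rho)$ steps. By (8), $\rho$ changes by only $O(1)$ in that many steps.

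First, we track $v$. Worker $1$ increases $V$ to a value $V'=\Theta(\delta\rho)$, with $V'\ge(200-o(1))V$. In doing so it adds $(V'-V)(0,1,-1)$ to $v$, up to negligible terms. Afterwards $h(v)=(1\pm0.03)V'$. The only other block that moves $v$ is worker $2$. We will see that it changes $h(v)$ by $O(1/\delta)$. Hence $\|v\|_\infty\le3V'$ throughout, and the terms $P_k$ in Lemma 6(b) are $O(\delta\rho)$.

In the solo phase of worker $k$, the point $K$ stays within $O(L)$ of the segment of the current step, and advances at speed $\Theta(1)$. By Lemmas 5 and 6(b), the previous guard falls, the selected guard reaches $-L$ after $\Theta(\rho)$ steps, and all other guards stay at $-\Omega(\rho)$. The scores of the other workers change by $O(\delta\rho)+O(1)$. After the next hand-over, $K$ is within $O(L)$ of the end of the segment, so it extends the rough run.

In the solo phase of a guard in $\mathcal G_k$, where $1\le k\le8$, all guard scores change by $O(1)$. Worker $k+1$ starts with score in $[-2\rho,-\rho/2]$. By (3), it reaches $-L$ when $\varepsilon\sigma\sum y_b$, for the leader $b$, is between $\rho/(3\gamma^9)$ and $3\rho/\gamma^9$. By then worker $k$ has fallen by $\Omega(\rho)$. No earlier worker has risen by more than $O(1)$. Every worker except $k+1$ has moved by $O(\rho/\gamma)$.

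There are eight such guard phases. So for large $\gamma$ and small $\delta$, the workers awaiting their turn stay in $[-2\rho,-\rho/2]$. Once a worker and the guard after it have finished, that worker stays in $[-2\rho,-c\rho]$, with $c>0$ independent of $\delta$. This verifies the dormancy conditions and the hypotheses of every hand-over.

*Restoring the level.* In the solo phase of worker $2$, we have $y_1+x_*\le e^{-\Omega(\rho)}$, whereas $d(v)=O(\delta\rho)$. For small $\kappa$ and $\delta$, Lemma 6(c) therefore shows that $v$ satisfies the hypothesis of Lemma 1. The phase lasts $\Theta(\rho)$ steps and starts with $h(v)=\Theta(\delta\rho)$. By Lemma 1(b), $h(v)$ gains a total amount

$$H=\Theta(1/\delta),$$

and never falls more than $O(1)$ below its starting value.

In any solo phase, $G=g_i+o(1)$ for the leader $i$, and $w_i$ is constant up to $o(1)$. Moreover, worker $1$ does not change $v_1$. By Lemma 6(b), $G$ changes by $O(1)$, apart from the gain of $h(v)$ just described. Each hand-over also changes $G$ by $O(1)$. So there is $C_4$, independent of $\delta$ and $E_\pm$, such that

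$$E'-C_4\le G\le E'+C_4+O(1/\delta)$$

throughout the waking stage, and at its end

$$g_{\sf stop}=E'+H\pm C_4.$$

Choose $E_-$ so large that (10) forces $E'\ge C_4+6$. Then choose $\delta$ so small that $H\ge E_-$. The final score of $\mathsf{stop}$ is at least $E_-$. It is at most $E/2+C_3+C_4+O(1/\delta)$, so we can choose $E_+\ge E_-+2$ for which it is at most $E_+$. For large $m_0$, the assumption $5\le G\le m$ never fails. The end of the last hand-over satisfies all four conditions of a checkpoint.

*The remaining claims.* At all times $\|K\|_\infty=O(\rho)$, and (9) gives $|Z|=O(E_+\rho)$. So $|z_p|\le C_5h(u)$ for all $p\ne*$, with $C_5$ independent of $\omega$. For small $\omega$, (4) gives $z_*\le h(u)/4$. The idle block has total weight at least $e^{h(u)-\kappa}$, so (5) holds with room to spare. The rest of (a) follows from (6), (9) and the bounds for the waking stage.

The solo phase of the guard selected from $\mathcal G_8$ lasts at least $\rho/(3\varepsilon\sigma\gamma^9)$ steps. An arc of $u$ lasts at most $9C_*\rho/(\kappa\varepsilon)$ steps. We choose $\sigma$ so small that this phase contains three consecutive ends of arcs. By Lemma 1(a), each of the guard's three strategies holds a $1-o(1)$ share of the block at one of these times. The block has mass at least $e^5/(1+e^5)-o(1)>0.993$. The other guards of $\mathcal G_8$ are covered by Lemma 5. This proves (b). $\square$

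**Proof of Theorem 2.** Given $P$, compute $N$, and take $m_0\equiv9\pmod{10}$ with $m_0\ge C(N+1)$. Here $C$ is a fixed large integer depending only on the game and $\varepsilon_0$.

Let $K$ be the scaled initial values, with $K_9$ increased by a constant so that $\Gamma_{\sf stop}(K)=E_-+1$. Let $u$ be the positive multiple of $(2,-1,-1)$ with $\kappa h(u)=K_0$. Put $v=0$, and put $w_k=0$ for all workers. Define $z(0)$ by (4). By Lemma 6(b), time $0$ is a checkpoint for every choice of offsets with $\|\iota\|_\infty<\kappa$. The resulting starting points form an open set, and we can compute a rational point $x_P$ in it.

By Lemma 8, the MW updates generate an infinite rough run. By Lemmas 4 and 5, the guard selected from $\mathcal G_8$ in round $r$ is indexed by $o_r$. Let $p_a$ be a strategy of the guard in $\mathcal G_8$ indexed by $(0,q_a,0,0,0)$. This guard is selected exactly in the rounds $r=4n+5$ with $q_n=q_a$. Take these rounds, over all letters, as the intervals $J_1,J_2,\dots$. Lemma 1(b) gives $\rho(t)=\Omega(\sqrt t)$, and $\rho$ is always large. So (a) and (b) follow from Lemma 8(b).

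Since $G$ is bounded above, $\max_pz_p(T)$ differs from $h(u(T))=\Theta(\sqrt T)$ by a bounded amount. This gives the regret.

As $\rho$ grows geometrically with the rounds, Lemma 8(a) shows that the total non-idle mass up to time $T$ is $O(\sqrt T)$. Let $\bar x\in\mathbb R^3$ be the time average of the idle densities. Summing the update of $u$ gives $S\bar x=O(1/\sqrt T)$. So the time average converges to the uniform distribution on the idle block. This distribution lies in the kernel of $A$, and hence is a NE. $\square$

## 6 Discussion and Some Open Problems

We have shown that the long-run fate of a strategy under MW updates with constant step-size can encode an arbitrary computation, even in a symmetric zero-sum game with a fully-mixed NE. Several questions remain.

- If the fully-mixed NE is unique, no density dies out. Is it then decidable, for a rational starting point, which densities fluctuate?
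- Our clock needs the two players to hold the same mixed strategy. Can a simulation survive independent perturbations of their starting points?
- For rational $\varepsilon$, dying out is a $\Pi^0_3$ property, and we have shown that it is $\Sigma^0_2$-hard. Is it $\Pi^0_3$-complete? We have also made no attempt to keep the game small. How many strategies does undecidability require?

## 7 Missing Proofs

**Proof of Lemma 1.** All constants here are absolute. Suppose $h$ is large, and consider an arc on which $u_{j+2}$ is smallest. Then $u_{j+2}\le0$, so $\pi_{j+2}\le e^{-h}$. Put $D=u_{j+1}-u_j$, so that $d(u)=|D|$. We have

$$\Delta D=\tau_t(1-3\pi_{j+2})\pm2\kappa_0\in[\eta/4,3\eta].$$

Hence $\sum e^{-d/4}=O(1/\eta)$ on the arc.

Without the perturbation $\zeta$, the increment of $h$ is $\ln\sum_l\pi_le^{\tau_t(S\pi)_l}$. Since $\pi^{\mathsf T}S\pi=0$, this is

$$\Theta\Big(\eta^2\sum_l\pi_l(S\pi)_l^2\Big)=\Theta(\eta^2e^{-d}).$$

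The perturbations contribute $O(\kappa_0/\eta)$ in total on the arc. Take $\kappa_0$ to be a small multiple of $\eta_0^2$. Then $h$ varies by $O(\eta)$ on each arc.

The arc can end only when the two smallest coordinates are within $O(1)$ of each other. At such a time the largest exceeds them by $\frac32h+O(1)$. If the largest is $u_j$, then $u_{j+1}-u_{j+2}$ is increasing, so the arc does not end there. Thus the arc ends with $u_{j+1}$ largest, and $u_j$ is smallest on the next arc.

So on a complete arc, $D$ runs from $-\frac32h+O(1)$ to $\frac32h+O(1)$. This takes $\Theta(h/\eta)$ steps, of which $\Omega(1/\eta)$ have $d\le1$. Hence a complete arc raises $h$ by $\Theta(\eta)$, and in particular $h$ stays large. This proves (a).

A complete arc raises $h^2$ by $\Theta(\eta^2)$ times its length. Summing over the complete arcs in $[t,t']$, and bounding the two incomplete ones separately, proves (b). $\square$

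**Proof of Lemma 4.** Put $\bar\theta_k=\theta_k/\xi_0$. By homogeneity, steps $1,\dots,9$ act on $\bar\theta$ as if $\xi_0$ were $1$. Step $0$ adds $(\alpha\theta_1+\theta_9)/\nu'$ to $\xi_0$, and this quantity was zero after step $9$. So step $0$, like each perturbation, changes $\xi_0$ and $\bar\theta$ by $O(e_03^{-r})$. In particular, $\xi_0=1+O(e_0)$.

We show by induction that the values stay bounded, and that the minimizers in round $r$ are $o_{r+1}$ in step $1$ and $o_r$ in step $8$. Let $\tilde s_r$ be the value assigned to $\bar\theta_8$ in round $r$, and put $\tilde s_r=s_r$ for $r<8$. Define $\tilde W_r$ and $\tilde X_n$ accordingly. As long as the claim holds, after round $r$ we have

$$\bar\theta_k=\tilde s_{r-8+k}\quad(2\le k\le8),\qquad\bar\theta_9=-\alpha\tilde s_{r-7}-\psi_{o_{r+1}}(\tilde W_{r+1}),$$

up to errors $O(e_03^{-r})$. This is because each value is copied only a bounded number of times. In step $8$ of the next round, the two $\psi$ terms cancel. So $\tilde s$ satisfies (1) with error $O(e_03^{-r})$.

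Each state entry and each zero entry of $\tilde s$ is therefore within $\alpha(Q+1)+O(e_0)$ of its true value. For the first counter, let $D_n=\tilde X_{n+1}-\mu(q_{n+1})\tilde X_n$. Then $D_0=0$, and (1) gives

$$D_n=\frac{\alpha}{\mu(q_n)}D_{n-1}+O(e_081^{-n}).$$

Since $8\alpha\le1/128$, we get $D_n=O(e_081^{-n})$. Also $X_{n+1}\ge8^{-N-n-1}$. Hence

$$\left|\frac{\tilde X_n}{X_n}-1\right|\le\sum_{n'<n}\frac{|D_{n'}|}{X_{n'+1}}=O(e_08^N)\le\frac18$$

for small $\mu_0$. The second counter is treated in the same way.

Thus every entry of $\tilde s$ is within $1/5$ of the rounded true entry. The windows read in steps $1$ and $8$ are then within $1/4$ of $o_{r+1}$ and $o_r$, respectively. This completes the induction and proves (b). The values $\bar\theta_k$ are bounded independently of $\nu$ and $\nu_2$, so a large $\nu$ gives (a).

For (c), note that the full sum is at least the value being assigned, which is bounded below by a positive constant. We check the other partial sums.

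- In step $0$, the first term is positive and no term is negative.
- In steps $2,\dots,7$ and $9$, each partial sum equals either the positive first term or the full sum.
- In step $8$, the first partial sum is $\xi_9$. The register $\xi_0$ comes next, and all later coefficients are non-positive. So the other partial sums are at least the full sum.
- In step $1$, the register $\xi_0$ comes last. Each proper partial sum is $\xi_2$ plus terms in $\xi_4,\dots,\xi_8$, which are bounded independently of $\nu_2$. It is at least $1$ when $\nu_2$ is large. $\square$

**Proof of Lemma 6.** Within block $i$, the conditional distribution of the index $j$ is $\pi(\lambda_iu)$, reweighted by factors $e^{\pm2\kappa}$. For $\lambda\ge3/4$, the derivative of $\pi(\lambda u)$ with respect to $\lambda$ is $O(e^{-d(u)/2})$. So this distribution equals $\pi(u)+O(\kappa e^{-d(u)/2})$. Therefore

$$\Delta u=\eta\Big(\sum_iy_i\lambda_i\Big)S\pi(u)+O(\kappa e^{-d(u)/2})+O(x_*).$$

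By (5) and $d(u)\le\frac32h(u)$, we have $x_*\le e^{-h(u)/8}e^{-d(u)/4}$. This proves (a). The same reasoning, applied to the index $l$ of worker $2$, proves (c).

The derivative of $h(\lambda u)$ with respect to $\lambda$ is $\langle u,\pi(\lambda u)\rangle$, which differs from $h(u)$ by at most an absolute constant. So $h(\lambda_iu)-h(u)=\beta_i\rho+O(\kappa)$. The offsets change each score by at most $2\kappa$. This proves (b).

For (d), the increment of $\ln\sum_{p\in i}e^{z_p}-w_i$ is

$$\ln\mathbb E\exp\big(\lambda_i\Delta u_j+\langle f_p,\Delta v\rangle\big),$$

where the expectation uses the conditional distribution in block $i$. Its absolute value is $O(\mathbb E|\Delta u_j|+\mathbb E|\langle f_p,\Delta v\rangle|)$.

For the largest coordinate of $u$, we have $|\Delta u_j|=O(e^{-d(u)/4})$. The other two indices have conditional probability $O(e^{-d(u)/2})$. This bounds the first expectation. By (c) and $(S\mathbf e_1)_1=0$, the second expectation is $O(y_2+x_*)$ for worker $1$. By the same argument as for $u$, it is $O(y_1+y_2e^{-d(v)}+x_*)$ for worker $2$. It is zero for all other blocks. Subtracting the increment for the idle block proves (d). $\square$
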